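# Nearly Linear-Time Posterior Sampling for Latent Dirichlet Allocation with Fixed Topics and α > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for latent Dirichlet allocation (LDA) replace each document's posterior by a variational approximation or by its mode. We show that, for a symmetric Dirichlet parameter α > 1, the posterior itself can be sampled in nearly linear time. For any fixed topics and any document, our algorithm outputs topic proportions and topic assignments within total variation distance ε of their joint posterior. In real arithmetic, its expected cost is that of $(1+1/(\alpha-1))\,L^{13}$ passes over the document, up to a constant, where $L$ is logarithmic in the problem parameters and $1/\varepsilon$. No separation, conditioning or warm start is assumed. The sampler solves a sequence of MAP problems with randomly reweighted tokens. Its analysis combines an exact contraction inequality for a Gamma augmentation with a bound on the high derivatives of stationary Hamiltonian trajectories. For the flat prior α = 1, we obtain a number of passes nearly linear in the number of topics.

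## 1 Introduction

Online algorithms for LDA [4] repeat one basic operation. They hold the topics fixed, read a document, and infer which topics generated its words. The Bayesian answer is a posterior distribution, which is usually considered too expensive to use. Stochastic variational inference [12] substitutes a mean-field approximation. The SCVB0 algorithm of Foulds, Boyles, DuBois, Smyth and Welling [9] seeks the accuracy of collapsed inference at a cost of $O(K)$ operations per token, where $K$ is the number of topics.

Foulds et al. also observed that their update performs MAP estimation in an unnormalized parameterization, under a prior whose parameter exceeds one. This raises a question: is sampling that posterior any more expensive than finding its mode?

Standard methods suggest that it is. For a document of $n$ tokens, collapsed Gibbs sampling [11] can need order $n$ passes, even with two topics. General log-concave samplers run in polynomial time when $\alpha\ge1$ [22], but their guarantees require polynomially many likelihood evaluations in $K$. Each evaluation costs a pass.

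We prove that polylogarithmically many passes suffice for every fixed $\alpha>1$. The topics may overlap, coincide or contain zeros. The document need not come from the model, and $K$ may exceed $n$. The dependence on the accuracy is also polylogarithmic.

The construction has three parts. A Gamma augmentation raises the Dirichlet parameter to polylogarithmic size. The resulting conditional distribution is sampled by reweighted MAP computations, which track an exact Hamiltonian chain. Finally, a token-level stochastic update solves each MAP problem in nearly linear time.

The result concerns inference given the topics, and it does not cover $\alpha<1$. The logarithmic factors are large, so we make no claim of practical speed.

## 2 Background

Fix topics $\phi_1,\dots,\phi_K$. A document draws $\theta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Each token $i\le n$ then draws an assignment $z_i\sim\theta$ and a word $w_i\sim\phi_{z_i}$. The input consists of the nonzero vectors $a_i=(\phi_{w_i1},\dots,\phi_{w_iK})$. Let $N\le nK$ be their total number of nonzero entries. One pass costs $O(N+K)$ operations.

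### 2.1 The Unnormalized Representation

Write $\alpha=1+\kappa$ with $\kappa>0$. On $(0,\infty)^K$ define

$$\pi(x)\propto \prod_k x_k^{\kappa}e^{-x_k}\prod_{i\le n}\langle a_i,x\rangle,\qquad \gamma_{ik}(x)=\frac{a_{ik}x_k}{\langle a_i,x\rangle}.$$

The mode of $\pi$ solves $x_k=\kappa+\sum_i\gamma_{ik}(x)$. This is the fixed-point equation for the document statistics of SCVB0 with smoothing parameter $\kappa$.

Expanding the product over $i$ gives a joint law of $(x,z)$ whose $z$-marginal is the collapsed posterior. Given $x$, the assignments are independent with laws $\gamma_i(x)$. Given $z$, with topic counts $n_k$, the $x_k$ are independent $\mathrm{Gamma}(\alpha+n_k,1)$ variables. The posterior of $\theta$ given $z$ is Dirichlet with parameters $\alpha+n_k$. It therefore suffices to sample from $\pi$.

### 2.2 Conventions

We charge unit cost for real arithmetic, elementary functions, and uniform, Gaussian and Gamma variates. Gamma laws are given by shape and rate. For $\varepsilon\in(0,1)$, set

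$$L=\Big\lceil C_0\log\frac{2nK\alpha(1+1/\kappa)}{\varepsilon}\Big\rceil,\qquad M=L^7,\qquad \mu=M+\kappa,\qquad \delta=L^{-2}.$$

Here $C_0$ is a sufficiently large absolute constant. We freely use inequalities that hold for all large $L$.

Append $K$ *pseudo-tokens* $a_{n+k}=e_k$, and let $A$ be the matrix with the resulting $m=n+K$ rows. Tokens have weight $v_i=1$ and pseudo-tokens have weight $v_i=\mu$. Put $\bar v=\sum_i v_i$. By the choice of $C_0$,

$$\bar v,\ 1/\kappa,\ 1/\varepsilon\ \le\ e^{L/100}.\tag{1}$$

We equip $\mathbb R^m$ with the Euclidean norm $\|g\|^2=\sum_i v_ig_i^2$, so $\|g\|_\infty\le\|g\|$. A standard Gaussian $\xi$ in this space has independent entries $\xi_i\sim\mathcal N(0,1/v_i)$. Scalar operations on vectors act entrywise. For a random variable $Z$, write $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$.

We compare positive vectors using

$$d(x,y)=\|\log Ax-\log Ay\|,\qquad \Lambda(x,y)=\max_k\max\Big\{\frac{x_k}{y_k},\frac{y_k}{x_k}\Big\},\qquad D(x,y)=\sum_k\psi\Big(\frac{x_k}{y_k}\Big),$$

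where $\psi(t)=t-1-\log t$. Every entry of $Ax/Ay$ lies in $[1/\Lambda,\Lambda]$, and $\log\Lambda\le d$. For probability laws, $\mathcal D(\nu',\nu)$ is the infimum of $\mathbb E D(x',x)$ over couplings of $x'\sim\nu'$ and $x\sim\nu$.

## 3 Sampling by Reweighted MAP Estimation

Given $x\sim\pi$, draw independent $T_k\sim\mathrm{Gamma}(M,x_k)$. With $c=1+T$, the conditional density of $x$ is

$$\nu_c(x)\propto e^{-U(x)},\qquad U(x)=\langle c,x\rangle-\sum_{i\le m}v_i\log\langle a_i,x\rangle .$$

The outer loop alternates between these two conditionals.

**Algorithm 1: Posterior sampler**

- Set $x:=(1,\dots,1)$.
- Repeat $J=\lceil L(1+M/\kappa)\rceil$ times:
  - Draw $T_k\sim\mathrm{Gamma}(M,x_k)$ for all $k$.
  - Replace $x$ by the output of Algorithm 2 with $c=1+T$.
- Draw $z_i\sim\gamma_i(x)$ for $i\le n$, then draw $\theta$ given $z$. Return $(\theta,z)$.

For the inner loop, fix $c>0$. For $\omega\in[-\frac12,\frac12]^m$, let $X(\omega)$ minimize $U$ with each weight $v_i$ replaced by $v_i(1+\omega_i)$. This objective is strictly convex and has compact sublevel sets in the open orthant. Hence $X(\omega)$ is the unique solution of

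$$c=\sum_i v_i(1+\omega_i)\frac{a_i}{\langle a_i,x\rangle},\tag{2}$$

and it depends smoothly on $\omega$.

For $y>0$, let $\mathcal V_y=\{Ah/Ay:h\in\mathbb R^K\}$, and let $P_y$ be the orthogonal projection onto $\mathcal V_y$. Every entry of a vector in $\mathcal V_y$ is a convex combination of its pseudo-token entries. Therefore

$$\|s\|_\infty\le\mu^{-1/2}\|s\|\qquad(s\in\mathcal V_y).\tag{3}$$

Write $[g]$ for $g$ clipped entrywise to $[-\delta,\delta]$, and put

$$s(\omega';\omega)=\Big[\frac{AX(\omega')}{AX(\omega)}-1\Big],\qquad f(s)=\frac{s^2}{1+s}.$$

Let $t_1,\dots,t_L$ be the Chebyshev nodes of $[0,\pi/2]$, with Lagrange basis polynomials $\ell_1,\dots,\ell_L$. Set $t_{L+1}=\pi/2$ and

$$Q_{lh}=\int_0^{t_l}\sin(t_l-t)\,\ell_h(t)\,dt.$$

The Lebesgue constant of these nodes is $O(\log L)$, so $\sum_h|Q_{lh}|\le L$.

**Algorithm 2: Sampler for $\nu_c$**

- Set $\omega:=0$ and $\omega':=0$.
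- Make $L$ *moves*, each as follows:
  - Draw a standard Gaussian $\xi$. Set $p:=[P_{X(\omega)}\xi]$ and $\zeta_0:=\omega+s(\omega';\omega)$.
  - Set the vectors $\omega_1,\dots,\omega_{L+1}$ to zero.
  - Repeat $L$ times, executing each line for all $1\le l\le L+1$:
    - $s_l:=s(\omega_l;\omega)$
    - $\zeta_l:=\zeta_0\cos t_l+p\sin t_l+\sum_{h\le L}Q_{lh}f(s_h)$
    - $\omega_l:=\zeta_l+s_l\zeta_l-s_l^2$
  - Set $(\omega,\omega'):=(\omega_{L+1},\omega)$.
- Return $X(\omega)$.

The weights stay in range. The quadrature term has entries of size at most $2L\delta^2$. So if $\|\omega\|_\infty\le2\delta$ at the start of a move, then

$$\|\zeta_l\|_\infty\le5\delta,\qquad\|\omega_l\|_\infty\le6\delta,\qquad\|\omega_{L+1}\|_\infty\le2\delta.\tag{4}$$

All evaluations of $X$ and $P$ are approximate, and use the following lemma with fresh randomness. Clipping keeps (4) valid regardless of their errors.

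**Lemma 3.1.** *For every $c>0$ and $\omega\in[-\frac12,\frac12]^m$, one can compute $\hat X$ and, given a standard Gaussian $\xi$, a vector $\hat p$ such that*

$$\mathbb E\,d(\hat X,X(\omega))^2\le e^{-2L},\qquad \mathbb E\|\hat p-P_{X(\omega)}\xi\|^2\le9Ke^{-2L}.$$

*The expected cost is $O((N+K)L^2)$.*

The proof is in Appendix C. We use token weights as the state because the MAP solution is globally Lipschitz in them, whatever the topics.

**Lemma 3.2.** *For $\omega,\tilde\omega\in[-\frac12,\frac12]^m$,*

$$d(X(\omega),X(\tilde\omega))\le2\|\omega-\tilde\omega\|,\qquad \|P_{X(\omega)}-P_{X(\tilde\omega)}\|_{\rm HS}\le4\mu^{-1/2}\|\omega-\tilde\omega\|,$$

*where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

*Proof.* Move along the segment between the two weight vectors, and put $g=A\dot X/AX$, the derivative of $\log AX$. Differentiating (2) and pairing with $\dot X$ gives

$$\sum_i v_i(1+\omega_i)g_i^2=\sum_i v_i\dot\omega_ig_i.$$

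Thus $\|g\|\le2\|\dot\omega\|$. With $G=\mathrm{diag}(g)$, the projection satisfies

$$\dot P=-(I-P)GP-PG(I-P).\tag{5}$$

By (3), each $(P\xi)_i$ has variance at most $1/\mu$. Hence $\|GP\|_{\rm HS}^2=\mathbb E\|GP\xi\|^2\le\|g\|^2/\mu$. Integrating along the segment proves both claims. ∎

## 4 An Alternative Perspective: Hamiltonian Dynamics

A move of Algorithm 2 approximates a step of Hamiltonian Monte Carlo. The point $X(\omega')$ moves, and the *anchor* $X(\omega)$ supplies the mass matrix.

Fix an anchor $y>0$ and use the linear coordinates $r=Ax/Ay\in\mathcal V_y$. Consider the Hamiltonian $U+\frac12\|p\|^2$, with $p\in\mathcal V_y$. Its sublevel sets are compact, so the flow exists for all time. The flow preserves the product of $\nu_c$ and the standard Gaussian on $\mathcal V_y$. We call a trajectory *stationary* if it starts from this law. Write $s(t)=r(t)-1$.

**Lemma 4.1.** *Suppose $y=X(\omega)$. Along any trajectory, define*

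$$\zeta(t)=(\omega+s(0))\cos t+p(0)\sin t+\int_0^t\sin(t-\tau)f(s(\tau))\,d\tau$$

*and $\omega(t)=\zeta(t)+s(t)\zeta(t)-s(t)^2$. Then $x(t)=X(\omega(t))$ whenever $\|\omega(t)\|_\infty\le\frac12$.*

*Proof.* By (2), $U=\sum_i v_i\{(1+\omega_i)r_i-\log r_i\}$ up to a constant. With $P=P_y$, the equation of motion is

$$\ddot s=-P(1+\omega-1/r)=-(s+P\omega)+Pf(s).$$

Variation of constants gives $s(t)+P\omega=P\zeta(t)$. Since $1+\omega(t)=r(t)(1+\zeta(t)-s(t))$, it follows that

$$\frac{1+\omega(t)}{r(t)}-(1+\omega)=\zeta(t)-s(t)-\omega$$

is orthogonal to $\mathcal V_y$. This says that the right side of (2) takes the same value at $(x(t),\omega(t))$ as at $(y,\omega)$. That value is $c$. ∎

The innermost loop of Algorithm 2 solves these equations by iteration, with $f(s(t))$ replaced by its interpolating polynomial $\mathcal I(t)$ at the $L$ nodes. The resulting error in each integral is at most

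$$R=\int_0^{\pi/2}\|f(s(t))-\mathcal I(t)\|\,dt.$$

Let $\bar x$ be the vector of coordinate medians of $\nu_c$. Call $y$ *central* if $\Lambda(y,\bar x)\le1+\delta/3$. Any two central points satisfy $\Lambda\le1+\delta$.

**Lemma 4.2.** *A draw $x\sim\nu_c$ is central with probability at least $1-e^{-L^2}$. If $y$ is central, then $\|\Lambda(x,y)\|_{(q)}\le1+\delta$ for $1\le q\le L^4$. Moreover, $y=X(\omega)$ for some $\omega$ with $\|\omega\|_\infty\le\delta$.*

**Lemma 4.3.** *For a stationary trajectory with a central anchor, $\|R\|_{(2)}\le\sqrt{\bar v}\,2^{-L}$.*

These lemmas are proved in Appendices A and B. The second is where polynomial dependence on $K$ is avoided. Time derivatives of the trajectory involve repeated applications of $P_y$, which can greatly enlarge the maximum norm of a vector. Under stationarity, however, every time derivative has mean zero. Only its fluctuations need bounding, and these are controlled by Euclidean operator norms, in which $P_y$ has norm one.

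## 5 Convergence Analysis

**Theorem 5.1.** *Let $\alpha=1+\kappa>1$ and $\varepsilon\in(0,1)$. For any nonzero $a_1,\dots,a_n\in[0,\infty)^K$, the output $(\theta,z)$ of Algorithm 1 is within total variation distance $\varepsilon$ of the posterior. In the cost model of Section 2.2, the expected number of operations is*

$$O\big((N+K)(1+1/\kappa)L^{13}\big).$$

We first analyze the outer loop with exact conditional draws.

**Proposition 5.2.** *If an exact outer step takes the law $\lambda$ to $\lambda^+$, then*

$$\mathcal D(\pi,\lambda^+)\le\frac{M}{M+\kappa}\,\mathcal D(\pi,\lambda).$$

*Proof.* Let $g_x$ be the law of $T$ given $x$. Direct calculation gives $\mathrm{KL}(g_x\|g_{x^*})=MD(x^*,x)$.

Take any coupling of $x^*\sim\pi$ and $x\sim\lambda$, and draw $T\sim g_x$. Let $H$ be the relative entropy of the law of $(x^*,T)$ with respect to $\pi(dx^*)g_{x^*}(dT)$. Conditioning on $x^*$ and using convexity of relative entropy gives

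$$H\le M\,\mathbb E D(x^*,x).$$

Conditioning instead on $T$ gives

$$H\ge\mathbb E_T\,\mathrm{KL}\big(\mathrm{law}(x^*|T)\,\|\,\nu_{1+T}\big)\ge\mu\,\mathbb E_T\,\mathcal D\big(\mathrm{law}(x^*|T),\nu_{1+T}\big)\ge\mu\,\mathcal D(\pi,\lambda^+).$$

The second inequality is the transport inequality of Lemma A.1. The third is joint convexity of optimal transport costs. Now take the infimum over couplings. ∎

For the inner loop, we show that the numerical moves contract from any start and are accurate along a stationary chain.

**Proposition 5.3.** *For every $c>0$, the output $\hat x$ of Algorithm 2 can be coupled with $x\sim\nu_c$ so that $\Pr\{d(\hat x,x)>e^{-L/4}\}\le e^{-L/4}$.*

*Proof.* **An ideal chain.** Draw $x^{(-1)}$ and $x^{(0)}$ independently from $\nu_c$. To obtain $x^{(j+1)}$, take the anchor $y=x^{(j)}$ and run the exact flow for time $\pi/2$. Start it at $x^{(j-1)}$ with momentum $P_y\xi$, where $\xi$ is the Gaussian used in move $j+1$ of the algorithm. By induction, each pair $(x^{(j)},x^{(j-1)})$ has law $\nu_c\otimes\nu_c$. In particular, each trajectory is stationary conditional on its anchor.

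Let $\mathcal G_0=\mathcal G_{-1}$ be the event that both initial points are central. Let $\mathcal G_{j+1}$ be the event that $\mathcal G_j$ holds and that the next trajectory satisfies three conditions:

- all of $x(t_1),\dots,x(t_{L+1})$ are central;
- $\|P_y\xi\|_\infty\le\delta$;
- $R\le\delta^2$.

By Lemma 4.2, (3), Lemma 4.3 and (1),

$$\Pr(\mathcal G_L^c)\le2e^{-L^2}+L\big\{(L+1)e^{-L^2}+2me^{-\mu\delta^2/2}+\bar v4^{-L}\delta^{-4}\big\}\le e^{-L}.$$

On $\mathcal G_j$ we construct ideal weights with $X(\omega^{*(j)})=x^{(j)}$ and $\|\omega^{*(j)}\|_\infty\le2\delta$. Lemma 4.2 supplies the first two. For each later move, let $s_l^*,\zeta_l^*,\omega_l^*$ be the quantities in Lemma 4.1 at time $t_l$. On $\mathcal G_{j+1}$ they obey (4), so that lemma applies, and we set $\omega^{*(j+1)}=\omega^*_{L+1}$.

The starred quantities satisfy the equations of Algorithm 2 with no clipping active. The only discrepancy is an error of norm at most $R$ in each equation for $\zeta_l$.

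**One move.** Work on $\mathcal G_{j+1}$, and write $\omega^*,\omega'^*$ for the ideal inputs to the move. Let $R'$ be the largest norm of a subroutine error in the computed vectors $s(\cdot\,;\cdot)$ and $p$. There are $O(L^2)$ such vectors, so Lemma 3.1 gives $\|R'\|_{(2)}\le\sqrt{\bar v}\,2^{-L}$. Put

$$E=\|\omega-\omega^*\|+\|\omega'-\omega'^*\|,\qquad \Pi=\|(P_{X(\omega)}-P_{X(\omega^*)})\xi\|+R+R'.$$

Let $\Delta=\max_l\|\omega_l-\omega_l^*\|$ at the start of an innermost iteration.

The map $u\mapsto[e^u-1]$ is $(1+\delta)$-Lipschitz. Lemma 3.2 therefore gives

$$\|s_l-s_l^*\|\le3(\Delta+E)+\Pi,\qquad\|\zeta_0-\zeta_0^*\|\le4E+\Pi.$$

Since $|f'|\le3\delta$ on $[-\delta,\delta]$,

$$\|\zeta_l-\zeta_l^*\|\le4E\cos t_l+3\Pi+9(\Delta+E)/L.$$

In the range (4), the partial derivatives of $\zeta+s\zeta-s^2$ in $\zeta$ and $s$ are bounded by $2$ and $7\delta$. So the updated weights satisfy

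$$\|\omega_l-\omega_l^*\|\le8E\cos t_l+7\Pi+20(\Delta+E)/L.\tag{6}$$

The next value of $\Delta$ is thus at most $\Delta/4+9E+7\Pi$. Initially $\Delta\le\sqrt{\bar v}$. Before the last iteration, therefore,

$$\Delta\le4^{1-L}\sqrt{\bar v}+12E+10\Pi.$$

Apply (6) once more at $t_{L+1}=\pi/2$, where the cosine vanishes:

$$\|\omega_{L+1}-\omega^*_{L+1}\|\le260E/L+10\Pi+4^{-L}\sqrt{\bar v}.\tag{7}$$

**All moves.** Let $\omega^{(j)}$ be the weight vector produced by move $j$, with $\omega^{(0)}=\omega^{(-1)}=0$. Define

$$e_j^2=\mathbb E\big(\|\omega^{(j)}-\omega^{*(j)}\|^2\,\mathbf 1_{\mathcal G_j}\big).$$

The Gaussian in move $j+1$ is independent of the past. By Lemma 3.2, $\|\Pi\mathbf 1_{\mathcal G_j}\|_{(2)}\le4\mu^{-1/2}e_j+2\sqrt{\bar v}\,2^{-L}$. Hence (7) yields

$$e_{j+1}\le\tfrac18(e_j+e_{j-1})+21\sqrt{\bar v}\,2^{-L}.$$

Since $e_0,e_{-1}\le\sqrt{\bar v}$, induction gives $e_j\le\sqrt{\bar v}\,(2^{-j}+28\cdot2^{-L})$. Lemmas 3.1 and 3.2 now imply

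$$\|d(\hat x,x^{(L)})\mathbf 1_{\mathcal G_L}\|_{(2)}\le e^{-L}+2e_L\le e^{-L/2}.$$

Markov's inequality and the bound on $\Pr(\mathcal G_L^c)$ finish the proof. ∎

*Proof of Theorem 5.1.* First suppose that the conditional draws are exact. The Gamma representation in Section 2.1 gives $\mathbb E_\pi\sum_kx_k=n+K\alpha$ and $\mathbb E_\pi(-\log x_k)\le1$. The initial transport cost is therefore at most $n+K\alpha\le\bar v$. By Proposition 5.2, after $J$ steps it is at most $\bar ve^{-L}$.

For each token, $\log t\le t-1$ gives

$$\mathrm{KL}(\gamma_i(x)\|\gamma_i(x^*))=\log\sum_k\gamma_{ik}(x)\frac{x_k^*}{x_k}-\sum_k\gamma_{ik}(x)\log\frac{x_k^*}{x_k}\le D(x^*,x).\tag{8}$$

By convexity and Pinsker's inequality, the assignments are within $\bar ve^{-L/2}$ of their posterior in total variation.

Now use Algorithm 2 for the conditional draws, and put $\eta=e^{-L/4}$. If $d(\hat x,x)\le\eta$, then $D(x,\hat x)\le K\eta^2$. The output $\hat x$ is used only to draw the next $T$ or the final $z$. By Proposition 5.3, the Gamma divergence formula and (8), each such transition has total variation error at most $(1+\bar v)\eta$, uniformly in the preceding $T$.

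The total error is at most $\bar ve^{-L/2}+J(1+\bar v)\eta$, which is at most $\varepsilon$ by (1). Drawing $\theta$ from its exact conditional does not increase it.

There are $O(JL^3)$ subroutine calls, each of expected cost $O((N+K)L^2)$, and they dominate the remaining work. Since $J=O((1+1/\kappa)L^8)$, the running time follows. ∎

A rejection step extends the method to the flat prior, at a higher cost.

**Corollary 5.4.** *For every $\alpha\in[1,2]$, the same accuracy is attainable in $(N+K)\,K\,\mathrm{polylog}(2nK/\varepsilon)$ expected operations.*

*Proof.* Let $\alpha'=1+1/(K(1+\log n))$. If $\alpha\ge\alpha'$, use Theorem 5.1. Otherwise sample $z$ under $\alpha'$ to accuracy $\varepsilon/6$, and accept it with probability

$$\prod_k\prod_{j=0}^{n_k-1}\frac{j+\alpha}{j+\alpha'}\ \ge\ \exp\{-(\alpha'-\alpha)K(1+\log n)\}\ \ge\ e^{-1}.$$

This probability is proportional to the ratio of the two collapsed posteriors. Repeating until acceptance takes at most $e$ trials on average, and multiplies the error by at most $2e$. Finally, draw $\theta$ given $z$ under $\alpha$. ∎

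The word–topic counts of the sampled $z$ have expectation within $2n\varepsilon$, in $\ell_1$, of their posterior expectation. These are the statistics required by online EM [5]. For fixed $\alpha>1$, a stochastic E-step with inverse-polynomial bias can therefore be performed in nearly linear time.

## 6 Discussion / Related Work

Sontag and Roy [22] noted that the document posterior is log-concave for $\alpha\ge1$, and so can be sampled in polynomial time. They also proved hardness for sufficiently small, input-dependent $\alpha$. The same density occurs in universal portfolios, for which Kalai and Vempala [14] gave a polynomial-time sampler. Zhong, Mukherjee and Sen [23] give sharp bounds on the error of mean-field approximations with fixed topics. We know of no earlier sampler for arbitrary topics that uses polylogarithmically many passes.

Collapsed Gibbs sampling cannot match this bound. With two identical topics and fixed $\alpha$, the count $n_1$ has posterior variance of order $n^2$, while one update changes it by at most one. The relaxation time is therefore $\Omega(n^2)$ updates. Ascolani and Zanella [2] study this slowness and a non-reversible remedy.

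Sampling by solving perturbed optimization problems goes back to the weighted likelihood bootstrap [19], which is in general only asymptotically correct. Algorithm 2 feeds the solutions back into the weights to remove the error.

The outer loop is a non-Euclidean proximal sampler [6, 17]. It belongs to the log-Laplace family of Gopi et al. [10], who analyze mixing from warm starts. Ahn and Chewi [1] used Bregman transport costs to analyze mirror Langevin dynamics. Proposition 5.2 gives an exact discrete-time contraction in such a cost.

The closest precedent for the inner loop is the collocation method of Lee, Song and Vempala [18]. They obtain polylogarithmic gradient complexity for strongly log-concave densities built from ridge functions. Their assumptions include a maximum-norm bound on the data Gram matrix. Arbitrary topics need not satisfy such a bound, and Lemma 4.3 uses stationarity in its place. Combining numerical contraction with local error measured at stationarity is an established technique [20]. Preconditioning one copy of a chain by another comes from ensemble MCMC [16].

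The MAP solver combines exponentiated gradient updates [15] with the control variate of SVRG [13]. Variance reduction was applied to stochastic EM for topic models by Chen et al. [7].

## 7 Conclusions

For fixed topics and any fixed $\alpha>1$, a document's LDA posterior can be sampled to high accuracy in nearly linear time. Up to logarithmic factors, sampling costs no more than reading the document's likelihood vectors.

Three questions remain. One is whether the factor $K$ at $\alpha=1$ can be removed. Another is which assumptions on the topics permit a similar result for sparse priors. The third is whether a few rounds of reweighting give a useful correction to SCVB0 in practice.

## Appendix A: Transport and Concentration

Write $\nu=\nu_c$. The following is a case of the Bregman transport inequality (see [8]). We include a proof because our domain has a boundary.

**Lemma A.1.** *For every probability law $\nu'$ on the open orthant, $\mu\,\mathcal D(\nu',\nu)\le\mathrm{KL}(\nu'\|\nu)$.*

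*Proof.* Assume the divergence is finite. Let $x\sim\nu$, and let $x'\sim\nu'$ be its image under the monotone transport map. For $0<t<1$, let $\nu_t$ be the density of $x_t=(1-t)x+tx'$. McCann's change-of-variables formula [24] states that, almost surely,

$$\nu(x)=\nu_t(x_t)\det((1-t)I+tH)=\nu'(x')\det H,$$

where $H$ is the positive semidefinite derivative of the map. By concavity of $\log\det$,

$$\log\nu_t(x_t)\le(1-t)\log\nu(x)+t\log\nu'(x').$$

The function $U+\mu\sum_k\log x_k$ is convex. With $u_k=x_k'/x_k$, this gives

$$-\log\nu(x_t)\le-(1-t)\log\nu(x)-t\log\nu(x')-\mu\sum_k\{\log(1-t+tu_k)-t\log u_k\}.$$

Add the two inequalities and take expectations. Since $\mathrm{KL}(\nu_t\|\nu)\ge0$,

$$\mu\,\mathbb E\sum_k\{\log(1-t+tu_k)-t\log u_k\}\le t\,\mathrm{KL}(\nu'\|\nu).$$

The summands are nonnegative. Divide by $t$ and apply Fatou's lemma as $t\downarrow0$. ∎

*Proof of Lemma 4.2.* For $u>0$, apply Lemma A.1 to $\nu$ conditioned on $x_k\ge e^u\bar x_k$. Under any coupling, $x_k'/x_k\ge e^u$ with probability at least one half. So this event has probability at most $e^{-\mu\psi(e^u)/2}$. In the same way, the event $x_k\le e^{-u}\bar x_k$ has probability at most $e^{-\mu\psi(e^{-u})/2}$.

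Since $\psi(e^{\pm u})\ge\min(u,u^2)/3$, we obtain

$$\Pr\{\log\Lambda(x,\bar x)\ge u\}\le2Ke^{-L^5u/36}\qquad(u\ge\delta/6).$$

Taking $u=\delta/6$ proves the first claim. For $1\le q\le L^4$, integrating the tail gives

$$\mathbb E\Lambda(x,\bar x)^q\le e^{q\delta/6}+2Ke^{-L^3/432}\le(1+\delta/3)^q.$$

The second claim follows from $\Lambda(x,y)\le\Lambda(x,\bar x)\Lambda(\bar x,y)$.

The density vanishes on the boundary and $\nabla U$ is integrable. Integration by parts therefore gives $\mathbb E\nabla U=0$, that is,

$$c=\sum_i v_ia_i\,\mathbb E\langle a_i,x\rangle^{-1}.$$

So $y$ solves (2) with $1+\omega_i=\mathbb E(\langle a_i,y\rangle/\langle a_i,x\rangle)$. This number lies between $1/\mathbb E\Lambda(x,y)$ and $\mathbb E\Lambda(x,y)$, so $|\omega_i|\le\delta$. ∎

## Appendix B: Smoothness of Stationary Trajectories

We prove Lemma 4.3. Fix a central anchor $y$, and write $P=P_y$ and $\Lambda=\Lambda(x(0),y)$. Gradients are taken with respect to the initial state $(r,p)\in\mathcal V_y^2$. The motion satisfies $\ddot r=P(1/r)-b$ for a constant vector $b$.

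**A moment inequality.** The Hessian of the Hamiltonian is at least $\Lambda^{-2}I$. The Brascamp–Lieb inequality [3] bounds a variance by the expected squared gradient in the inverse Hessian. Here it gives $\operatorname{Var}g\le\mathbb E\Lambda^2\|\nabla g\|^2$. Consequently, for $q\ge2$ and smooth $g$ with a finite $q$th moment,

$$\|g-\mathbb Eg\|_{(q)}\le2q\,\big\|\Lambda\|\nabla g\|\big\|_{(q)}.\tag{9}$$

To see this, let $h$ be $g$ minus its median. Each of $h_+^{q/2}$ and $h_-^{q/2}$ vanishes with probability at least one half, so its second moment is at most twice its variance. Hence $\mathbb E|h|^q\le\frac{q^2}{2}\mathbb E|h|^{q-2}\Lambda^2\|\nabla g\|^2$. Now use Hölder's inequality and $\|g-\mathbb Eg\|_{(q)}\le2\|h\|_{(q)}$.

**Derivatives have mean zero.** A superscript $[j]$ denotes the $j$th Taylor coefficient in time at zero. For $j\ge1$, the vector $r^{[j]}$ is a polynomial of degree at most $2j$ in the entries of $p$ and $1/r$. By Lemma 4.2, all moments used below are finite. Integrating the $j$th time derivative over an interval and using stationarity gives

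$$\mathbb E\,r^{[j]}=0\qquad(1\le j\le L).\tag{10}$$

**A deterministic bound on gradients.** Put $\sigma_j=\|r^{[j]}\|_\infty$ and

$$\rho_0=1,\qquad\rho_j=\max\{\rho_{j-1},(3L\sigma_j)^{1/j}\}.$$

Fix $j\le L$ and write $B=\Lambda\rho_j$. For $1\le l\le j$ we have $|r_i^{[l]}|/r_i(0)\le B^l/(3L)$. Through order $j$, the coefficients of $r_i(0)/r_i(t)$ are therefore bounded in absolute value by those of $\chi(Bt)$, where

$$\chi(u)=\Big(1-\frac{u}{3L(1-u)}\Big)^{-1}=1+\sum_{l\ge1}\frac1{3L}\Big(1+\frac1{3L}\Big)^{l-1}u^l.$$

The coefficients of $\chi$ through order $L$ sum to $(1+1/(3L))^L<\sqrt2$. Thus, for $l\le j$,

$$\|(r^{-1})^{[l]}\|_\infty\le\Lambda B^l,\qquad\|(r^{-2})^{[l]}\|_\infty\le\beta_l\Lambda^2B^l,\qquad\sum_{l\le L}\beta_l\le2,\tag{11}$$

where the $\beta_l$ are the coefficients of $\chi^2$.

Let $Y(t):\mathcal V_y^2\to\mathcal V_y$ be the derivative of $r(t)$ with respect to the initial state. Then $\ddot Y=-P\,\mathrm{diag}(r^{-2})Y$, and $Y^{[0]}$ and $Y^{[1]}$ have operator norm one. Comparing coefficients gives, for $l\le j$,

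$$(l+2)(l+1)\|Y^{[l+2]}\|_{\rm op}\le\Lambda^2\sum_{h\le l}\beta_hB^h\|Y^{[l-h]}\|_{\rm op}.$$

Since $B\ge\Lambda\ge1$, induction gives $\|Y^{[l]}\|_{\rm op}\le B^l$ for $l\le j+2$. Use this with $j-1$ in place of $j$, and then apply (3):

$$\|\nabla r_i^{[j]}\|\le\mu^{-1/2}(\Lambda\rho_{j-1})^j\qquad(1\le j\le L).\tag{12}$$

**Induction on moments.** Let $q_j=(2L-j)L$ and $Z_j=\|\rho_j\|_{(q_j)}$. For $1\le j\le L$, set

$$q=q_j/j\in[L,2L^2],\qquad q'=q_jq_{j-1}/(jL).$$

Then $1/q=1/q'+j/q_{j-1}$ and $(j+1)q'\le8L^3$. Lemma 4.2 gives $\|\Lambda^{j+1}\|_{(q')}\le2$.

Combine (9), (10), (12) and Hölder's inequality. Bounding a maximum of $q$th powers by their sum, we obtain

$$\|3L\sigma_j\|_{(q)}\le3L\cdot m^{1/q}\cdot2q\mu^{-1/2}\cdot2Z_{j-1}^j\le24eL^{-1/2}Z_{j-1}^j\le Z_{j-1}^j.$$

It follows that $Z_j^{q_j}\le2Z_{j-1}^{q_j}$. Since $q_j\ge L^2$ and $Z_0=1$, we get $Z_L\le2^{1/L}$. In particular, $\|\rho_L^L\|_{(4)}\le2$.

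**Interpolation.** We have $f(s)=r-2+1/r$. By (11), $|f(s_i)^{[L]}|\le2\Lambda^{L+1}\rho_L^L$. Cauchy–Schwarz then gives $\|f(s_i)^{[L]}\|_{(2)}\le8$. By stationarity, the same bound holds for the Taylor coefficient at any time.

The interpolation error at $t$ equals $\prod_{l\le L}(t-t_l)$ times a divided difference of order $L$. For Chebyshev nodes on $[0,\pi/2]$, the product has absolute value at most $2(\pi/8)^L$. By the Hermite–Genocchi formula, the divided difference is an average of $L$th Taylor coefficients under a deterministic probability measure on the interval. Therefore

$$\|R\|_{(2)}\le\frac\pi2\cdot16\,(\pi/8)^L\sqrt{\bar v}\le2^{-L}\sqrt{\bar v}.\qquad∎$$

## Appendix C: The Subroutines

We prove Lemma 3.1.

**Normalization.** Let $a$ be a random row of $A$, drawn with probability proportional to $v_i(1+\omega_i)$. The probability of row $i$ lies in $[v_i/(3\bar v),3v_i/\bar v]$. In particular, each pseudo-token has probability at least $\beta=\mu/(3\bar v)$.

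Rescale the coordinates and the columns of $A$, which leaves $d$ unchanged. The objective then becomes a multiple of

$$F(x)=\sum_kx_k-\mathbb E_a\log\langle a,x\rangle.$$

Its minimizer $u$ satisfies $\mathbb E_a(a_k/\langle a,u\rangle)=1$, so $\beta\le u_k\le1$. With $h(r)=(r-1)^2/r$, define

$$S(x,y)=\langle\nabla F(x)-\nabla F(y),x-y\rangle=\mathbb E_a\,h\Big(\frac{\langle a,x\rangle}{\langle a,y\rangle}\Big).$$

**The MAP algorithm.** Start from $y=(1,\dots,1)$, for which $S(y,u)\le1/\beta$. Run $8L$ epochs. In each epoch, compute $g=\nabla F(y)$, set $x=y$, and take $H=\lceil512L/\beta\rceil$ steps. A step draws a row $a$ and sets

$$\gamma_k=\frac{a_ky_k}{\langle a,y\rangle},\qquad r=\frac{\langle a,x\rangle}{\langle a,y\rangle},\qquad q_k=\Big(1-\frac1r\Big)\gamma_k+\frac{y_kg_k}2.$$

It then replaces $x_k$ by $x_ke^{-q_k/8}$, clipped to $[y_k/2,1]$. The next anchor $y^+$ is the iterate just before a uniformly chosen step.

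**One step.** Let $o=(y+u)/2$, which lies in the clipping box, and define

$$\Psi(x)=\sum_k\frac{o_k\log(o_k/x_k)-o_k+x_k}{y_k}.$$

Clipping cannot increase $\Psi$. Since $r\ge\frac12$ and $|y_kg_k|\le1$, we have $|q_k|\le\frac32$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\Psi(x^+)-\Psi(x)\le-\frac18\sum_k\frac{q_k(x_k-o_k)}{y_k}+\frac1{64}\sum_k\frac{x_kq_k^2}{y_k}.\tag{13}$$

Because $\nabla F(u)=0$, the first sum has mean

$$\big\langle\nabla F(x)-\tfrac12g,\ x-o\big\rangle=\tfrac12S(x,u)+\tfrac12S(x,y)-\tfrac14S(y,u).$$

For the second sum, first note that $\sum_k(x_k/y_k)\gamma_k^2(1-1/r)^2\le h(r)$. Next let $\varrho=\langle a,y\rangle/\langle a,u\rangle$. Then $\mathbb E_a\gamma_k\varrho=y_k$ and $y_kg_k=\mathbb E_a\gamma_k(\varrho-1)$. Cauchy–Schwarz gives

$$(y_kg_k)^2\le y_k\,\mathbb E_a\gamma_kh(\varrho).$$

As $x_k\le1$, the second sum in (13) has mean at most $2S(x,y)+\frac12S(y,u)$.

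**One epoch.** Summing (13) over the epoch and using $\Psi\ge0$ gives

$$\mathbb E\,S(y^+,u)\le\tfrac58S(y,u)+16\Psi(y)/H.$$

For all $t>0$,

$$t\log t-t+1\le(t-1)\log t\le(1+\log_+t)h(t).$$

Every anchor satisfies $y_k\ge2^{-8L}$. By convexity of $t\log t-t+1$, therefore,

$$\Psi(y)\le4L\sum_kh(u_k/y_k)\le4LS(y,u)/\beta.$$

Each epoch thus multiplies $\mathbb ES(y,u)$ by at most $3/4$. Since $\log^2r\le h(r)$, the last anchor $\hat X$ satisfies

$$\mathbb E\,d(\hat X,u)^2\le3\bar v\beta^{-1}(3/4)^{8L}\le e^{-2L}.$$

**Cost.** A coordinate outside the support of the sampled row is multiplied by a factor that is fixed throughout the epoch, and then clipped. Any run of such updates equals one multiplication followed by one clipping, so it can be deferred until the coordinate is read. Rows are drawn from an alias table, and the output step is chosen in advance.

A step therefore has expected cost $O((N+K\mu)/\bar v)$. An epoch costs $O((N+K)L)$, and the total is $O((N+K)L^2)$.

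**The projection.** Compute $\hat y=\hat X$ independently of $\xi$. Let $\Gamma$ have rows $\gamma_i(\hat y)$ for $i\le m$. Then $P_{\hat y}\xi=\Gamma b$, where $b$ minimizes

$$\|\Gamma b-\xi\|^2=\sum_{i\le n}(\langle\gamma_i,b\rangle-\xi_i)^2+\mu\sum_k(b_k-\xi_{n+k})^2.$$

The suboptimality of any $b$ equals $\|\Gamma b-P_{\hat y}\xi\|^2$. Shift $b$ by the pseudo-token entries of $\xi$, rescale by $2\|\xi\|_\infty$, and divide by $n$. This gives a ridge regression whose rows and responses have size at most one, with regularization $\lambda=\mu/n$.

For such problems, stochastic dual coordinate ascent [21] reaches expected suboptimality $\eta$ in $O((n+1/\lambda)\log((n+1/\lambda)/\eta))$ steps. Each step touches one uniformly random row. Taking $\eta=e^{-3L}$ costs $O((N+K)L)$ and gives mean squared error at most $4nme^{-3L}\le e^{-2L}$.

Finally, apply (5) along the path from $\hat y$ to $X(\omega)$ that is linear in $\log y$. On this path $\|G\|_{\rm op}\le d(\hat y,X(\omega))$, and $P$ has rank $K$. Hence

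$$\|P_{\hat y}-P_{X(\omega)}\|_{\rm HS}\le2\sqrt K\,d(\hat y,X(\omega)).$$

The total root mean squared error is at most $3\sqrt K\,e^{-L}$. ∎
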